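# Stability Horizons: How Long Can Resource Selection Resist Coalitions?

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce the *stability horizon* of a sequential resource selection game: the largest number of steps for which some profile has an all-zero strict stability score, that is, for which a strong equilibrium exists. We consider $n$ agents, $m$ identical resources and any strictly increasing convex cost. For every fixed load $\lceil n/m\rceil$ and large $m$, we determine the horizon up to a constant factor in all cases but one. In that case our bounds differ by a factor of $\log\log m$, and we prove that the lower bound is tight if and only if the same factor can be removed from the rainbow cycle theorem of extremal graph theory.

The horizon is very sensitive to the number of agents. With linear costs it is $\Theta(\log m/\log\log m)$ for $2m-2$ agents, infinite for $2m$, $m+O(1)$ for $2m+1$, and $1$ for $3m+1$. Finally, for $k\ge5$ the horizon of $(k+1)!-2$ agents on $(k+1)!/2$ resources is exactly $k$. The construction behind this result also determines, up to an additive constant, the average degree that forces a properly edge-colored graph to contain a cycle using each color at most twice.

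## 1 Introduction

When can agents share resources so that no group of them wants to rearrange itself? If each agent picks one of several identical resources, this is always possible, since every Nash equilibrium is a strong equilibrium [10]. If the choice is made several times, agents can trade favors: one leaves a crowded resource in the first step, and her partner does so in the second.

Feldman, Meir and Tennenholtz [7] used these *sequential resource selection games* to illustrate their *stability scores*, which count the coalitions of each size that can deviate. They bounded the number of deviating pairs. They also gave a two-step game with six agents and three equilibria. The first is broken by a pair, the second resists pairs but is broken by four agents, and the third resists every coalition.

We ask how far their third equilibrium generalizes. For how many steps can the agents be reshuffled so that the *entire* score remains zero? We call this number the stability horizon. A schedule within the horizon can be made immune to all coalitions, and no longer schedule can.

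The answer depends on the load of a resource, on one inequality between two marginal costs, and on the number of agents missing for a perfectly balanced assignment. Adding a single agent can change the horizon from nearly logarithmic to infinite.

### 1.1 Related work

**Strong equilibria in congestion games.** Strong equilibria are due to Aumann [3]. Holzman and Law-Yone proved their existence in one-step resource selection [10], and characterized the networks that guarantee them for all monotone costs [11]. A chain of parallel links is not such a network. That characterization does not say which numbers of agents, links and steps admit a strong equilibrium when the links are identical. The closest work is [7], whose general results on these games concern pairs. We know of no earlier study of the horizon.

**Rainbow cycles.** Keevash, Mubayi, Sudakov and Verstraëte [12] asked how large the average degree of a properly edge-colored $N$-vertex graph can be if every cycle repeats a color. The hypercube gives $\Omega(\log N)$. Alon, Bucić, Sauermann, Zakharov and Zamir [2] proved $O(\log N\log\log N)$. Lin [13] recently gave a short proof and records the gap as open.

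The authors of [2] also solved, up to constant factors, the variant in which a cycle may use each color $h\ge2$ times. They use graphs of large girth in one direction and count walks in the other. We use both their theorems and these two ideas. Rainbow cycles in hypergraphs also arise in perfect hashing, where Shangguan and Ge [15] related them to the Ruzsa–Szemerédi theorem.

### 1.2 Our contribution

Section 2 defines the horizon, and Section 3 relates deviating coalitions to cycles of agents. Cycles are only one source of deviations, because a coalition can also overload resources and exchange places among its members.

Section 4 contains our main result, the classification in Table 1. Write $n=Lm-p$ with $0\le p<m$, and let $q=m-p$. The cost $c$ is *steep* at $L$ if
$$c(L+1)-c(L)\ \ge\ (L-1)\bigl(c(L)-c(L-1)\bigr),$$
and *mild* otherwise. Every convex cost is steep at $L=2$.

| | steep cost | mild cost |
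|---|---|---|
| $p=0$ | $\infty$ | $O(1)$ |
| $p=1$ | $\Omega(\log m)$ and $O(\log m\log\log m)$ | $O(1)$ |
| $2\le p<m/2$ | $\Theta\bigl(1+\frac{\lambda}{\log(2+\lambda)}\bigr)$, where $\lambda=\frac{\log m}{p}$ | $O(1)$ |
| $p\ge m/2$, $L\le3$ | $\frac{n}{(L-1)q}+O(1)$ | $\frac{n}{(L-1)q}+O(1)$ |
| $p\ge m/2$, $L\ge4$ | $1$ | $1$ |

*Table 1: The horizon for a fixed strictly increasing convex cost, fixed $L\ge2$, and large $m$.*

Section 5 studies $p=1$ and $p=2$ more closely. We do not close the gap for $p=1$, but we show that a logarithmic upper bound there is equivalent to a logarithmic upper bound in the problem of [12]. For $L=p=2$ we find the exact horizon for infinitely many $m$. We also sharpen the case $h=2$ of [2] from a constant factor to an additive constant.

The longer proofs appear in the appendices.

## 2 Preliminaries

**Games and equilibria.** There are $m\ge2$ resources, $n>m$ agents and $k$ steps. As in [7], a strategy fixes one resource for each step in advance. In each step an agent pays $c(\ell)$, where $\ell$ is the *load* of her resource, i.e., the number of agents on it. Payments are summed over the steps.

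Throughout, $c$ is strictly increasing and convex. Thus the marginal costs $\delta_\ell=c(\ell)-c(\ell-1)$ satisfy $0<\delta_2\le\delta_3\le\cdots$.

A *strict deviation* of a nonempty coalition is a joint change of strategies that lowers the cost of every member. A profile with no strict deviation is a *strong equilibrium* (SE).

Let $L=\lceil n/m\rceil$, $p=Lm-n$ and $q=m-p$. A profile is a Nash equilibrium (NE) exactly when every step has $q$ *full* resources, of load $L$, and $p$ *vacant* resources, of load $L-1$. An agent on a vacant resource is *favored* in that step. The cost is steep when $\delta_{L+1}\ge(L-1)\delta_L$.

**Stability horizons.** The strict stability score [7] of a profile is the vector $(\mathcal{SD}_1,\dots,\mathcal{SD}_n)$, where $\mathcal{SD}_r$ counts the coalitions of size $r$ that have a strict deviation. The *horizon* $K=K(n,m)$ is the supremum of all $k$ for which some profile has score zero.

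By [10], $K\ge1$. Deleting a step from an SE leaves an SE, so an SE exists exactly when $k\le K$.

**Systems and cycles.** A *system* consists of a nonempty finite set of points and a family of *blocks*. Each block is a set of $L$ points carrying one of $k$ colors, and blocks of the same color are disjoint. The system is *perfect* if the blocks of each color cover all points. Its *incidence graph* joins each block to its points.

An NE defines a system whose points are the agents and whose blocks are the full resources, colored by step. Conversely, take a perfect system on $Lm$ points and delete $p$ points, no two in a common block. This gives an NE, in which the blocks that lost a point are the vacant resources.

A *cycle* of length $r\ge2$ consists of distinct points $x_1,\dots,x_r$ and distinct blocks $e_1,\dots,e_r$ with $x_j,x_{j+1}\in e_j$, indices taken modulo $r$. It is *$h$-bounded* if it uses each color at most $h$ times, and *rainbow* if it is $1$-bounded. A set of points *contains* a cycle if it contains $x_1,\dots,x_r$.

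Let $R$ be a nonempty set of points and $E$ a family of blocks. If the incidence graph on $R$ and the blocks of $E$ that meet $R$ is a forest with $\kappa$ components, then counting its edges gives
$$\sum_{e\in E}(|e\cap R|-1)^+=|R|-\kappa. \tag{1}$$
Hence, whenever this sum is at least $|R|$, the set $R$ contains a cycle with blocks in $E$.

Let $\rho_h(N)$ be the largest average degree of a properly edge-colored $N$-vertex graph with no $h$-bounded cycle. We use the following results.

- **(F1)** [2, Theorem 1.1] $\rho_1(N)=O(\log N\log\log N)$.
- **(F2)** [2, Proposition 1.2 and the remark after it] Uniformly in $h\ge2$, we have $\rho_h(N)=O(1+\mu/\log(2+\mu))$, where $\mu=(\log N)/h$.
- **(F3)** [5] There is an absolute constant $B$ such that every multigraph with $N$ vertices and at least $N+x$ edges, where $x\ge2$, has a cycle of length at most $B(1+N/x)\log x$.

## 3 Deviations in Sequential Games

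### 3.1 Three ways to collude: examples

Let $c(\ell)=\ell$ and $k=2$.

*Passing favors around a cycle.* This example is from [7]. Let $m=4$ and $n=6$. The full resources hold $\{1,2\},\{3,4\}$ in the first step and $\{1,3\},\{2,4\}$ in the second. Each of these four agents moves to a vacant resource once, at no cost to herself, and is left alone once.

*Overloading.* Let $m=3$ and $n=12$, and repeat the same balanced partition twice. Four agents who share a resource pay $8$ each. Let two of them move to the other two resources in the first step, and let the remaining two do so in the second. Each now pays $5+2=7$.

A side remark in [7, Section 3.2] asserts that every NE is strong when $m$ divides $n$. This example shows that convexity does not suffice for that assertion. Theorem 5(A) below shows that steepness does.

*Exchanging places.* Let $m\ge7$ and $n=3m+1$, and suppose the full resources of the two steps hold disjoint sets of agents. These eight agents pay $7$ each, and there is no cycle. In each step, let two agents move from the full resource to two vacant resources that hold none of the eight. The coalition then holds places of loads $2,2,3,3,3,3,4,4$ in each step. It can hand them out so that every member pays $6$.

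### 3.2 Deviations: characterization

We first give a sufficient condition for a deviation.

**Lemma 1.** *Consider a cycle in an NE. Its points have a strict deviation if either*

*(a) its length is at most $p/2$, or*

*(b) it is $p$-bounded and none of its points is ever favored.*

*Proof.* In both cases, each step $t$ has at least as many vacant resources free of the cycle's points as the cycle has blocks of color $t$. For every $j$, in the step of $e_j$, move $x_{j+1}$ to a separate such resource. She pays $c(L)$ there, as before. The blocks $e_{j-1}$ and $e_j$ intersect, so they have different colors. Thus $x_j$ stays in $e_j$ and saves $\delta_L$. No member loses in any step. ∎

The next lemma gives necessary conditions. Its proof replaces $c$ by an integer-valued function, under which every strict gain is worth at least one unit.

**Lemma 2.** *Suppose that $R$ has a strict deviation from an NE.*

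*(a) If $c$ is steep, then $|R|\le kp(L-1)$.*

*(b) If $L\le3$, then $R$ contains a cycle.*

*(c) If $L=2$, or if $c$ is steep and $p=1$, then $R$ contains a $p$-bounded cycle.*

*Proof.* Normalize so that $c(L)=0$ and $\delta_L=1$. For an integer $\theta$ with $1\le\theta\le\delta_{L+1}$, put
$$\varphi(\ell)=\begin{cases}\ell-L,&\ell\le L,\\ \theta(\ell-L),&\ell>L.\end{cases}$$
By convexity $\varphi\le c$, with equality at $L-1$ and $L$. These are the only loads before the deviation. Hence every member also gains under $\varphi$, and gains at least $1$. If $w_t$ is the total $\varphi$-gain of $R$ in step $t$, then
$$\sum_t w_t\ge|R|. \tag{2}$$
Fix a step $t$. Let $r_e$ and $r'_e$ be the numbers of members on resource $e$ before and after the deviation.

(a) Take $\theta=L-1$. Write the new load of $e$ as $L+z_e$, so that $\sum_e z_e=-p$, and let $W=\sum_e z_e^+$. A resource with $z_e>0$ holds at least one member. Together these resources therefore contribute at least $(L-1)W$ to the coalition's new $\varphi$-cost.

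Form a list containing $|z_e|$ copies of $r'_e$ for each $e$ with $z_e<0$. It has $p+W$ entries, each at most $L-1$, and these resources contribute minus its sum. The overload thus cancels any $W$ entries. The old $\varphi$-cost was minus the number of favored members. So for *any* choice of $p$ entries,
$$w_t\le(\text{sum of the chosen entries})-(\text{number of favored members}). \tag{3}$$
In particular $w_t\le p(L-1)$, and (a) follows from (2).

(b) Take $\theta=1$ and let $d=r'_e-r_e$. On a vacant resource, the coalition's $\varphi$-cost changes by $d(d+r_e-1)$. This is nonnegative, because $0\le r_e\le2$. On a full resource it changes by $d(d+r_e)$. This is at least $-(r_e-1)^+$, because $0\le r_e\le3$. Hence
$$w_t\le\sum_{e\text{ full in step }t}(r_e-1)^+. \tag{4}$$
Now apply (2) and (1).

(c) If $L=2$, the two choices of $\theta$ coincide. Then $w_t$ is at most the minimum of $p$ and the number of blocks of color $t$ inside $R$. Select that many of these blocks in each color, and apply (2) and (1).

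Now let $c$ be steep and $p=1$, and let $f$ be the vacant resource. If $z_f<0$, then $r'_f\le r_f$, and choosing this entry in (3) gives $w_t\le0$. Otherwise every entry comes from a full resource $e$ and is at most $r_e-1$. In both cases $w_t\le(r_e-1)^+$ for a single block $e$ of color $t$. Apply (2) and (1) to these $k$ blocks. ∎

## 4 Bounding the Horizon

### 4.1 Games with many vacancies

When at least half of the resources are vacant, our bounds do not depend on the cost function. The behavior changes between loads three and four.

**Theorem 3.** *Suppose that $p\ge m/2$.*

*(A) There are absolute constants $m_0$ and $x_0$ such that, for $L\in\{2,3\}$ and $m\ge m_0$,*
$$\left\lfloor\frac{n-1}{(L-1)q}\right\rfloor\le K<\frac{n+x_0}{(L-1)q}.$$

*(B) If $L\ge4$ and $m\ge12$, then $K=1$.*

In this range the two-step game has an equilibrium that resists all pairs [7, Proposition 2]. By part (B), for $L\ge4$ and $m\ge12$ each such equilibrium is broken by a larger coalition. We prove this part here.

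*Proof of (B).* Consider an NE of the two-step game. Call an agent *crowded* if she is on a full resource in both steps. Every cycle consists of crowded agents and is $q$-bounded. Since $q\le p$, Lemma 1(b) lets us assume that there is no cycle.

The crowded agents then form the edges of a bipartite forest on the $q+q$ blocks. This forest has fewer than $2q$ edges. So there are blocks $e$ and $f$, of colors $1$ and $2$, that each contain at most one crowded agent. Choose four-element sets $X\subseteq e$ and $Y\subseteq f$, and let $R=X\cup Y$. Then $|R|\ge7$.

In each step at most four vacant resources meet $R$, and $p\ge6$. In step $1$, move two agents of $X$ to two different vacant resources that avoid $R$. In step $2$, do the same with $Y$.

In each step the coalition now holds two places of load $L-2$, two of load $L$, and $|R|-4\ge3$ other places. The other places are those of $Y\setminus X$ in step $1$ and those of $X\setminus Y$ in step $2$. They have load $L-1$, with at most one exception per step. An exceptional place has load at most $L$ and belongs to a crowded member. If both steps have an exception, these two members are different.

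Redistribute the places in bundles, each containing one place from each step.

- Bundle each of the four places of load $L-2$ with one of the two new places of load $L$ in the other step.
- Bundle the remaining places so that no bundle has two exceptional places. Give a bundle with an exceptional place to the crowded member who held that place.
- Assign all other bundles arbitrarily.

A crowded member with an exceptional place pays at most $c(L)+c(L-1)$, instead of $2c(L)$. Every other member pays $c(L-2)+c(L)$ or $2c(L-1)$, and previously paid at least $c(L-1)+c(L)$. All members gain. ∎

### 4.2 Few vacancies: mild costs

If $c$ is mild, the agents on a full resource save more in total from one agent's departure than she loses by overloading another resource. A bounded number of steps then suffices to spread the profit over a whole coalition.

**Theorem 4.** *Let $\tau\le L$ be an integer with $\eta:=(\tau-1)\delta_L-\delta_{L+1}>0$; such an integer exists exactly when $c$ is mild. Let $D=\lceil\tau(\delta_L+\delta_{L+1})/\eta\rceil$. If $p<m/2$ and $m\ge2\tau$, then*
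$$K<D\,(4\tau)^{2\tau}.$$

For linear costs we can take $\tau=3$ and $D=6$ for every $L\ge3$. Together with Theorem 3(B), this bounds the horizon under linear costs by an absolute constant whenever $m\ge12$ and $n>5m/2$.

### 4.3 Few vacancies: steep costs

If $c$ is steep, Lemma 2(a) says that a deviating coalition needs vacancies. The horizon becomes long when there are very few of them.

**Theorem 5.** *Fix $L\ge2$ and a cost that is steep at $L$. As $m\to\infty$, the following hold with constants that depend only on $L$.*

*(A) If $p=0$, then $K=\infty$. In fact every NE is strong, for all $m$ and $k$.*

*(B) If $p=1$, then $K=\Omega(\log m)$ and $K=O(\log m\log\log m)$.*

*(C) If $2\le p<m/2$ and $\lambda=(\log m)/p$, then*
$$K=\Theta\left(1+\frac{\lambda}{\log(2+\lambda)}\right).$$

Part (A) is immediate from Lemma 2(a). The upper bounds in (B) and (C) come from Lemma 1. For the lower bound in (C), excluding short cycles is not enough, as the third example of Section 3.1 suggests. Our construction also controls the positions of the favored agents.

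Theorems 3–5 give all the entries of Table 1.

## 5 One or Two Vacancies

### 5.1 One vacancy

The gap in Theorem 5(B) looks like the gap in the rainbow cycle problem. Equilibria are very regular objects, however, so one might hope that they are easier to handle than arbitrary colored graphs. The next theorem rules this out.

**Theorem 6.** *Fix $L\ge2$ and a cost that is steep at $L$. Then $K(Lm-1,m)=O(\log m)$ if and only if $\rho_1(N)=O(\log N)$.*

The proof turns an arbitrary graph without rainbow cycles into perfect systems without rainbow cycles. It loses only a factor $O(L^2)$ in the ratio between the degree and the logarithm of the size.

If the load may grow with $m$, then three steps already lead to a different extremal problem. The hypergraph argument is the classical one of [14]; see also [15].

**Proposition 7.** *Let $c$ be steep at every load, for example $c(\ell)=\ell!$. Let $n_3(m)$ be the largest $n\equiv-1\pmod m$ for which the three-step game has an SE. Then $n_3(m)\ge m^{2-o(1)}$ and $n_3(m)=o(m^2)$.*

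### 5.2 Two vacancies

The *star graph* [1] with $k$ colors is defined as follows. Its vertices are the $(k+1)!$ arrangements of $k+1$ distinct tokens in cells $0,\dots,k$, one token per cell. An edge of color $t$ exchanges the contents of cells $0$ and $t$.

**Lemma 8.** *Every cycle of the star graph uses some color at least three times.*

*Proof.* Suppose that a cycle uses each color at most twice. A color used exactly once would leave a wrong token in its cell. So every color that appears is used exactly twice.

Traverse the cycle, and consider the last move that uses a color for the first time, say color $t$. This move brings the original token of cell $t$ to cell $0$. It is not the final move, since $t$ must recur. The next move has a color $t'\ne t$, and is the second and last use of $t'$. The token therefore ends in cell $t'$, so the walk is not closed. ∎

**Theorem 9.** *For every strictly increasing convex cost and every $k\ge5$,*
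$$K\left((k+1)!-2,\ \tfrac12(k+1)!\right)=k.$$

For instance, $718$ agents on $360$ resources have a strong equilibrium for five steps but not for six. With $720$ agents they have one for any number of steps.

*Proof.* Here $L=p=2$. Delete two nonadjacent vertices from the star graph with $k$ colors. By Lemmas 8 and 2(c), the resulting NE is strong.

Now take any NE with $k+1$ steps. Let $Z$ be the set of agents that are ever favored, so $|Z|\le2(k+1)$. Let $\pi_t$ be the permutation that exchanges the two agents on each full resource in step $t$ and fixes the favored agents.

There are $2(k+1)!$ sequences of distinct steps of length $k$ or $k+1$. Given a starting agent, each sequence defines a walk by applying the corresponding permutations. If the start is uniformly random, then so is each position of the walk. The walk therefore meets $Z$ with probability at most $2(k+1)(k+2)/n\le1/2$.

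Hence, from some start, at least $(k+1)!>n$ of the walks avoid $Z$. Two of them end at the same agent. They are distinct, and neither repeats an edge, so their union is not a forest. It contains a $2$-bounded cycle that avoids $Z$, and Lemma 1(b) gives a deviation. ∎

The star graph is nearly extremal even among irregular graphs. This sharpens the bound $\rho_2(N)=\Theta(\log N/\log\log N)$ of [2].

**Proposition 10.** *If $j\ge3$ and $j!\le N<(j+1)!$, then $j-3\le\rho_2(N)<j+1$. In particular, $\rho_2(N)=(1+o(1))\log N/\log\log N$.*

## 6 Discussion and future work

We classified how long the best strict stability score of a sequential resource selection game stays at zero. For fixed load, the classification is tight up to constant factors except for steep costs with a single vacancy.

**Spare capacity.** Under steep costs, a little spare capacity is harmful to stability. A perfectly balanced game is stable forever, while about $\log m$ vacancies reduce the horizon to a constant.

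**Sharper bounds.** We have not determined the leading constant in Theorem 5(C) in general. Nor have we classified the horizon when $L$ grows with $m$. Proposition 7 shows that such a classification would involve Ruzsa–Szemerédi phenomena.

**Beyond the horizon.** For $k>K$, every profile has a nonzero score. The lexicographic order of [7] then asks how large the smallest deviating coalition can be, and how few coalitions of that size can deviate. Lemmas 1 and 2 offer a starting point for both questions.

## Appendix A: Proofs of Section 4

### A.1 Many vacancies

*Proof of Theorem 3(A).* For the lower bound, suppose that $k\ge2$ and $kq(L-1)\le n-1$. Arrange $kq$ blocks in a path, so that consecutive blocks share one point and all other pairs are disjoint. This uses $kq(L-1)+1\le n$ points.

Color the blocks cyclically with $k$ colors, so that each color has $q$ disjoint blocks. In each step, divide the other $p(L-1)$ agents equally among the remaining $p$ resources. This NE has no cycle, so it is strong by Lemma 2(b).

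For the upper bound, choose an integer $x_0\ge2$ with $6B(\log x_0)/x_0\le1/4$. Consider an NE with $kq(L-1)\ge n+x_0$. Replace each block by a tree on its points, obtaining a multigraph with at least $n+x_0$ edges. Since $n\le3m\le6p$, (F3) gives a cycle whose vertex set $X$ satisfies
$$|X|\le B\log x_0+p/4\le p/2,$$
provided that $m$ exceeds an absolute constant.

A block $e$ supplies at most $(|e\cap X|-1)^+$ of the $|X|$ edges of this cycle. By (1), $X$ contains a cycle of the system, and Lemma 1(a) applies. ∎

### A.2 Mild costs

*Proof of Theorem 4.* Take an NE with $k=D(4\tau)^{2\tau}$ steps.

**Finding the coalition.** Draw $\tau$ batches of $\lfloor m/(2\tau)\rfloor\ge m/(4\tau)$ agents, with all draws independent and uniform. Let $S$ be the set of agents drawn, so $|S|\le m/2$.

Split a given block into $\tau$ parts, each of size at least $L/(2\tau)$. Since $n\le Lm$, batch $i$ meets part $i$ with probability at least
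$$1-e^{-1/(8\tau^2)}\ge\frac1{16\tau^2}.$$
The block therefore has at least $\tau$ points in $S$ with probability at least $(4\tau)^{-2\tau}$.

There are $kq$ blocks. For some outcome, at least $Dq>D|S|$ of them have at least $\tau$ points in $S$. In each such block choose $\tau$ of these points, and call them a *team*.

Repeatedly delete an agent who belongs to fewer than $D$ remaining teams, together with those teams. Fewer than $D|S|$ teams are deleted in total. We are left with a nonempty set $R\subseteq S$ and a family of teams inside it, such that each $i\in R$ belongs to $d_i\ge D$ teams.

**Sharing the burden.** Any subfamily $\mathcal T$ of teams satisfies $\tau|\mathcal T|\le\sum_{i\in\bigcup\mathcal T}d_i$. Apply Hall's theorem [9] with $\lceil d_i/\tau\rceil$ copies of each agent $i$. It gives a *delegate* in every team, such that $i$ is a delegate at most $\lceil d_i/\tau\rceil$ times.

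Each step has at most $m/2$ teams and at least $m/2$ resources that avoid $R$. Send the delegates of that step to distinct such resources. A delegate loses at most $\delta_{L+1}$, each of her teammates saves $\delta_L$, and no other member loses. Agent $i$ gains at least
$$d_i\delta_L-\lceil d_i/\tau\rceil(\delta_L+\delta_{L+1})>\frac{d_i\eta}{\tau}-(\delta_L+\delta_{L+1})\ge0.\qquad∎$$

### A.3 Steep costs: upper bounds

The upper bounds in Theorem 5 follow from (F1), (F2) and the next lemma.

**Lemma 11.** *Fix $L$, let $m$ be large, and let $1\le p<m/2$. If $p\ge\log^2m$, then $K<4L$. Otherwise $K\le2L\rho_p(n)$.*

*Proof.* Given an SE with $k$ steps, choose one pair of points in every block. The pairs form a properly edge-colored multigraph $P$ with $n\le Lm$ vertices and $kq>km/2$ edges. Every cycle of $P$ is a cycle of the system.

Suppose that $p\ge\log^2m$ and $k=4L$. Then $P$ has at least $2n$ edges. By (F3) it has a cycle of length $O(\log n)$, which is at most $p/2$. This contradicts Lemma 1(a).

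Suppose that $p<\log^2m$, and take $k=\min\{K,\lfloor\log^2m\rfloor\}$. Delete every edge that meets an agent who is ever favored. This removes at most $k^2pL\le km/4$ edges.

By Lemma 1(b), what remains has no $p$-bounded cycle, and in particular no parallel edges. Its average degree is at least $k/(2L)$, so $k\le2L\rho_p(n)$. By (F1) the right side is $o(\log^2m)$, and hence $k=K$. ∎

### A.4 Steep costs: lower bounds

We first show how to adjust the size of a system.

**Lemma 12.** *Suppose that some perfect system with $k\ge1$ colors and $N$ points has no rainbow cycle. Then such a system exists on $Lm$ points for every $m\ge kN^2$. Consequently, $K(Lm-1,m)\ge k$ for these $m$ if $c$ is steep.*

*Proof.* Start with points $u_1,\dots,u_L$ and blocks $e_1,\dots,e_k$, where $e_t$ has color $t$ and contains all $L$ points. For each pair $(j,t)$, take a fresh copy of the given system, a point $y$ in it, and the block $f$ of color $t$ containing $y$. Exchange $u_j$ and $y$ between $e_t$ and $f$. The result is a perfect system on $L(1+kN)$ points.

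In the incidence graph, each copy has lost its edge $yf$ and is attached to the rest only by $u_jf$ and $ye_t$. A cycle that does not lie in one copy must therefore cross some copy along a path from $f$ to $y$. Together with $yf$, this path is a cycle of the original system, so it repeats a color. Thus the new system has no rainbow cycle.

The integers $a=N/L$ and $b=1+kN$ are coprime, and $ab\le kN^2$. Every $m\ge ab$ is a nonnegative integer combination of $a$ and $b$. A disjoint union of copies of the two systems then has exactly $Lm$ points.

For the last assertion, delete one point and apply Lemma 2(c). ∎

*Proof of Theorem 5(B), lower bound.* On the points $\{1,\dots,L\}^k$, let the blocks of color $t$ be the lines in direction $t$. A rainbow cycle would change some coordinate exactly once, which is impossible. By Lemma 12, $K\ge k$ whenever $m\ge kL^{2k}$. ∎

For part (C) we use a switching argument in the style of Erdős and Sachs [6].

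**Lemma 13.** *Let $g\ge2$, $p\ge1$ and $\Delta=\max\{k,L\}$, and suppose that $Lm>p\Delta^{g+3}$. There is a perfect system with $k$ colors and $Lm$ points whose incidence graph has girth greater than $g$ and contains $p$ points at pairwise distance greater than $g$.*

*Proof.* In any such incidence graph, a ball of radius $g+2$ has fewer than $\Delta^{g+3}$ nodes. The $p$ points can therefore be chosen greedily, and it remains to arrange the girth.

Choose a perfect system whose incidence graph has maximum girth $\ell$ and, subject to this, the fewest cycles of length $\ell$. Suppose that $\ell\le g$. Let $xe$ be an edge of a shortest cycle, where $x$ is a point. Take a point $y$ at distance greater than $g+2$ from $x$, and let $f$ be its block of the same color as $e$. Exchange $x$ and $y$ between $e$ and $f$.

Consider a cycle that uses a new edge, and remove its new edges. If a remaining path joins $\{x,e\}$ to $\{y,f\}$, the cycle is longer than $g$. Otherwise two paths remain, one from $x$ to $e$ and one from $y$ to $f$. Each closes to a cycle in the old graph, so the new cycle has length at least $2\ell$.

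We have destroyed a cycle of length $\ell$ and created none of length at most $\ell$. This contradicts the choice of the system. ∎

*Proof of Theorem 5(C), lower bound.* Let $k=\lfloor\varepsilon\lambda/\log(2+\lambda)\rfloor$, where $\varepsilon>0$ is small in terms of $L$. Since $K\ge1$, we may assume that $k\ge1$. Put $g=2kpL$. Then
$$\log(p\Delta^{g+3})=O_L\bigl(pk\log(k+1)\bigr)=O_L(\varepsilon\log m),$$
so Lemma 13 applies. Let $Z$ be its set of $p$ distant points. Deleting $Z$ gives an NE, and we claim that it is strong. Below, blocks are those of the perfect system, so every resource in every step corresponds to a block.

Suppose that $R$ has a strict deviation. By Lemma 2(a), $|R\cup Z|\le kpL=g/2$. The incidence graph on $R\cup Z$ and the blocks that meet it is therefore a forest. For the same reason, no component contains two points of $Z$. So it has $\kappa\ge p$ components.

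Call $(i,t)$ *cheap* if $i\in R$ and, after the deviation, her load in step $t$ is at most $L-1$. Every member needs a cheap pair, since she previously paid at most $kc(L)$.

Let $s_e=|e\cap(R\cup Z)|$. The resource of block $e$ holds $L-s_e$ nonmembers. It therefore accounts for at most $(s_e-1)^+$ cheap pairs. If this bound is positive and attained, the new load is exactly $L-1$. By (1),
$$|R|\le\#\{\text{cheap pairs}\}\le\sum_e(s_e-1)^+=|R|+p-\kappa\le|R|.$$

Equality holds throughout. Every member thus has exactly one cheap step, with load exactly $L-1$, and pays at least
$$(k-1)c(L)+c(L-1).$$

Moreover $\kappa=p$, so every component contains a point of $Z$. Following a path from a member to $Z$, we find a member who shares a block with a point of $Z$. She was favored in that step, so she previously paid at most the displayed amount. She does not gain, a contradiction. ∎

## Appendix B: Proofs of Section 5

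### B.1 Equivalence with the rainbow cycle problem

*Proof of Theorem 6.* If $\rho_1(N)=O(\log N)$, then Lemma 11 gives $K(Lm-1,m)=O(\log m)$.

For the converse, let $N(k)$ be the least number of points in a perfect system with $k$ colors and no rainbow cycle. This function is nondecreasing and at most $L^k$. Define
$$\sigma=\limsup_{k\to\infty}\frac{\log N(k)}{k}.$$
Suppose that $K(Lm-1,m)=O(\log m)$. Lemma 12 with $m=kN(k)^2$ gives $k=O(\log k+\log N(k))$, so $\sigma>0$.

Let $G$ be a properly edge-colored graph on a set $V$ of $\nu$ vertices, with no rainbow cycle and with average degree $d\ge5L$. It suffices to prove that
$$\sigma\le\frac{40L^2\log\nu}{d}. \tag{5}$$
We repeatedly use the fact that a nonempty closed walk with no repeated edge contains a cycle.

**Making the color classes large.** Identify the colors of $G$ with $\mathbb Z_M$. Let $\alpha_\gamma\le1$ be the fraction of vertices covered by color $\gamma$, so that $\sum_\gamma\alpha_\gamma=d$. Greedily form disjoint groups of colors, each of total weight in $[4L,4L+1)$. The number of groups is
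$$s\ge\lfloor d/(4L+1)\rfloor\ge d/(10L).$$

We define a system on $V^{\mathbb Z_M}$ with $k_0=sM$ colors $(\Gamma,j)$, where $\Gamma$ is a group and $j\in\mathbb Z_M$. Fix $(\Gamma,j)$. At a point $v$, call $\gamma\in\Gamma$ *active* if the vertex $v_{\gamma+j}$ meets an edge of color $\gamma$. Moving this coordinate along that edge does not change the active set. These moves partition the points into cubes of size $2^X$, where $X$ is the number of active colors.

For a uniformly random point, $X$ is a sum of independent indicators with mean at least $4L\ge8$. By Chebyshev's inequality, $X\ge2L$ with probability at least $1/2$. In every cube with $X\ge2L$, choose $\lfloor2^X/L\rfloor$ disjoint blocks and give them color $(\Gamma,j)$. They cover at least half of the cube. Each new color thus has at least $\beta\nu^M$ blocks, where $\beta=1/(4L)$.

Suppose that this system had a rainbow cycle, and consider a coordinate $i$ that changes along it. This coordinate follows a nonempty closed walk in $G$. It can traverse an edge of color $\gamma$ only within a block of color $(\Gamma,i-\gamma)$, where $\Gamma$ is the group of $\gamma$. So the walk uses each color at most once, and $G$ has a rainbow cycle, a contradiction.

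Now repeatedly delete a point that lies in fewer than $\beta k_0$ blocks, together with these blocks. We started with at least $\beta k_0\nu^M$ blocks, so some remain. We obtain a system $H$ on at most $\nu^M$ points, with no rainbow cycle, in which every point lies in at least $\beta k_0$ blocks.

**Making the system perfect.** For $u\ge1$, form a system $H^u$ on $u$-tuples of points, with $uk_0$ colors. A block of color $(i,t)$ varies coordinate $i$ over a block of color $t$ and fixes the other coordinates. Projecting to a changing coordinate shows that $H^u$ has no rainbow cycle. Each point misses at most $k'=\lfloor(1-\beta)uk_0\rfloor$ colors.

Let $F$ be a perfect system with $k'$ colors, $N(k')$ points and no rainbow cycle. For each point $v$ of $H^u$, fix an injection $\iota_v$ from the colors missing at $v$ to the colors of $F$. On the pairs $(v,y)$, with $y$ a point of $F$, define the blocks of color $t$ to be:

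- the sets $e\times\{y\}$, where $e$ is a block of $H^u$ of color $t$;
- the sets $\{v\}\times f$, where $t$ is missing at $v$ and $f$ is a block of $F$ of color $\iota_v(t)$.

This system is perfect. A rainbow cycle that uses a block of the first kind projects to a nonempty closed walk with no repeated edge in the incidence graph of $H^u$. It would give a rainbow cycle there. A rainbow cycle that uses only blocks of the second kind has constant $v$, and would give a rainbow cycle in $F$. Hence there is none, and
$$N(uk_0)\le\nu^{Mu}\,N\bigl(\lfloor(1-\beta)uk_0\rfloor\bigr).$$

Since $N$ is nondecreasing, the upper limit defining $\sigma$ is unchanged along multiples of $k_0$. Take logarithms, divide by $uk_0$ and let $u\to\infty$. This gives
$$\sigma\le\frac{\log\nu}{s}+(1-\beta)\sigma.$$
Thus $\sigma\le4L(\log\nu)/s$, which implies (5). ∎

### B.2 Growing loads

*Proof of Proposition 7.* Consider an SE with three steps and $p=1$. At least $n-3(L-1)\ge n(1-3/m)$ agents are never favored. Represent each of them by her triple of (step, resource) pairs, on a ground set of size $3m$.

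By Lemma 1(b), these agents contain no rainbow cycle. So no two triples share two elements. Also, no three triples meet pairwise in three distinct elements, since those elements would belong to three different steps. The Ruzsa–Szemerédi theorem [14] states that a triple system on $N$ elements with these two properties has $o(N^2)$ triples. Hence $n=o(m^2)$.

Conversely, Behrend [4] gives a set $A$ of integers in $(0,m/2)$ with no nontrivial three-term arithmetic progression and with size $L=m^{1-o(1)}$. On the points $\mathbb Z_m\times A$, let the blocks of color $t\in\{0,1,2\}$ be the level sets of $(x,a)\mapsto x+ta\bmod m$. This system is perfect, and distinct points in a block have distinct second coordinates.

A cycle of length two, with colors $t\ne t'$, would give $(t-t')(a-a')\equiv0\pmod m$. This forces $a=a'$. A cycle of length three would give $a+a'\equiv2a''\pmod m$. This is then an equality of integers, and forces $a=a'=a''$. So there is no rainbow cycle. Deleting one point and applying Lemma 2(c) gives an SE with $Lm-1$ agents. ∎

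### B.3 Cycles that use each color at most twice

*Proof of Proposition 10.* For the lower bound, take as many disjoint copies as fit of the star graph with $j-2$ colors, and leave the other vertices isolated. Fewer than $(j-1)!\le N/j$ vertices are isolated. The average degree is therefore at least $(j-2)(1-1/j)\ge j-3$. By Lemma 8 there is no $2$-bounded cycle.

For the upper bound, we randomize the swapping-walkers proof, usually attributed to Friedgut, of the Graham–Kleitman theorem on increasing trails [8]. Let $G$ be a properly edge-colored graph with $N$ vertices, average degree $d$ and no $2$-bounded cycle.

Place a walker on each vertex and process the colors in uniformly random order. When a color is processed, exchange the two walkers on each of its edges. Let $\ell_v$ be the number of edges traversed by the walker who starts at $v$. Every edge is traversed twice, so the average of $\ell_v$ over $v$ equals $d$.

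Two distinct rainbow walks from $v$ have distinct endpoints, since otherwise their union would contain a $2$-bounded cycle. There are thus at most $N$ such walks. The walker follows a given one of length $\ell$ only if its colors are processed in the right order, which has probability $1/\ell!$. Summing over the walks gives
$$\mathbb E[\ell_v!]\le N.$$

The piecewise linear interpolation of $\ell\mapsto\ell!$ is convex and nondecreasing. If $d\ge j+1$, then averaging over $v$ and applying Jensen's inequality would give $N\ge(j+1)!$. Hence $d<j+1$. ∎
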